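\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\fat}{\operatorname{fat}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Stat}{\mathsf{Stat}}
\newcommand{\Priv}{\mathsf{Priv}}
\newcommand{\sR}{\mathsf R}
\newcommand{\hrho}{\widehat\rho}

\title{The Tail Embedding Is Complete: Minimax Rates of Differentially Private Tail-Risk Learning for Every Hypothesis Class}
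\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinary private learning on $n\tau$ records is known to embed into private CVaR learning on $n$ records at tail mass $\tau$. This paper proves the converse for every class of bounded real-valued predictors. Up to a power of $\log n$, the minimax excess CVaR under arbitrary Lipschitz losses equals the minimax excess risk of ordinary private absolute-loss regression on $n\tau$ records. The two problems have the same privacy parameters $(\eps,\delta)$, and learners may be improper. The common rate is the sum of a fat-shattering term at sample size $n\tau$ and a privacy term at sample size $\eps n\tau$. The privacy term depends only on the cost of noiseless weak learning with a margin. More generally, every law-invariant coherent risk is as hard as its hardest tail: its minimax rate is the maximum over $k$ of the ordinary rate on $k$ records, multiplied by the risk of an event of probability $k/n$. The upper bound rests on a private boosting procedure that tracks a near-optimal hypothesis without ever selecting one privately.
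\end{abstract}

\paragraph{Asymptotic notation.}
The letters $c$ and $C$ denote positive universal constants that may change between occurrences. The notation $\widetilde\Theta$ hides universal constants and powers of $\log(2n)$. Except in Corollary~\ref{cor:holder}, it hides no dependence on the class, the risk measure, $\tau$, $\eps$, or $\delta$. Throughout, $n\ge2$ and $L=\lceil\log_2n\rceil$.

\section{Introduction}

The conditional value-at-risk (CVaR) of a loss $X\in[0,1]$ at tail mass $\tau\in(0,1]$ is the mean of its largest $\tau$ fraction of outcomes \cite{RU00}:
\[
\rho_\tau(X)=\min_{\eta\in[0,1]}\Bigl\{\eta+\frac1\tau\E(X-\eta)_+\Bigr\}.
\]
Mansouri \cite{Man26} proposed that, under differential privacy (DP), excess CVaR splits into a statistical error governed by $n\tau$ and a privacy price governed by $\eps n\tau$. That work proves the decomposition for scalar estimation and finite classes, under pure DP or sufficiently small $\delta$. It also gives a \emph{tail embedding}, which places ordinary learning on about $n\tau$ records inside CVaR learning on $n$ records.

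The embedding supplies only lower bounds. In an embedded instance the informative records are marked in advance. In a general instance each predictor has its own tail, and the learner must locate it privately. This leaves open whether CVaR learning can be much harder than its embedded subproblem. The corresponding question for other coherent risks is also left open in \cite{Man26}.

This paper answers both questions for supervised learning. Let $\cH\subseteq[0,1]^{\cX}$ be a hypothesis class and let $\rho$ be a law-invariant coherent risk. Let $\mathfrak R_{n,\rho}$ be the $(\eps,\delta)$-DP minimax excess $\rho$-risk relative to $\cH$, for $n$ records and losses that are $1$-Lipschitz in the prediction. Let $\mathfrak A_k$ be the $(\eps,\delta)$-DP minimax excess \emph{expected absolute loss} relative to $\cH$, for $k$ records.

\paragraph{Main message.}
The ordinary learning curve $k\mapsto\mathfrak A_k$ determines the rate of every such risk. With $\varphi(t)=\rho(\operatorname{Bernoulli}(t))$,
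\begin{equation}\label{eq:main}
\mathfrak R_{n,\rho_\tau}=\widetilde\Theta\bigl(\mathfrak A_{\lceil n\tau\rceil}\bigr),
\qquad
\mathfrak R_{n,\rho}=\widetilde\Theta\Bigl(\max_{1\le k\le n}\varphi(k/n)\,\mathfrak A_k\Bigr).
\end{equation}
The decomposition holds in the same generality:
\begin{equation}\label{eq:decomp}
\mathfrak R_{n,\rho_\tau}=\widetilde\Theta\Biggl(
\sup_{0<\beta\le1}\beta\min\Bigl\{1,\sqrt{\frac{\fat(\beta)}{n\tau}}\Bigr\}
+\sup_{0<\beta\le1}\beta\min\Bigl\{1,\frac{D(\beta)}{\eps n\tau}\Bigr\}\Biggr).
\end{equation}
Here $\fat$ is the fat-shattering dimension. The quantity $D(\beta)$ is the number of records needed to learn noiseless interval constraints with margin $\beta$, constant error, and privacy $(1,\delta/\eps)$.

\paragraph{Why the usual reductions lose.}
Applying an ordinary learner to $(X-\eta)_+$ requires accuracy $\alpha\tau$ to reach excess CVaR $\alpha$. The class can be far more complex at scale $\alpha\tau$ than at scale $\alpha$.

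Running the exponential mechanism on one uniform cover gives suboptimal exponents. It also misses the benefit of $\delta>0$, which is large even for thresholds \cite{FX15,BNSV15}.

For binary classes, approximate DP is handled by relabeling a subsample and calling a realizable learner \cite{BNS15,LWY25}. That argument uses Sauer's lemma to count the possible relabelings. A real-valued class can have exponentially many rounded relabelings even when its dimension at the rounding scale is zero.

The algorithm below relabels only a sparse set of records, and each candidate hypothesis determines its own set. A boosting potential pays for the entropy of this choice.

\subsection{Contributions}

\begin{enumerate}
\item A local sensitivity bound is proved. For two predictors within distance $w$, the difference of their empirical CVaRs has sensitivity at most $2w/(n\tau)$. This gives a stable surrogate for every law-invariant coherent risk (Section~\ref{sec:window}).

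\item A private tracking theorem is established. Given any stable score and a private weak learner, it releases a function that is close, on most of the population, to an unreleased near-minimizer of the score (Section~\ref{sec:track}).

\item Applying the tracking theorem at successive scales gives an upper bound for every class (Section~\ref{sec:upper}). The losses need not be convex.

\item Matching lower bounds prove \eqref{eq:main} and \eqref{eq:decomp} for all $0\le\delta\le2^{-13}\eps$ (Section~\ref{sec:lower}). This range of $\delta$ does not shrink with $n$ or with the class.
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Minimax rates, up to powers of $\log n$. The last two rows concern classes of entropy $\beta^{-p}$, such as H\"older balls (Corollary~\ref{cor:holder}).}
\medskip
\begin{tabular}{lll}
\toprule
Class & Risk & Rate\\
\midrule
Arbitrary & CVaR & $\mathfrak A_{\lceil n\tau\rceil}$\\
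Arbitrary & Law-invariant coherent & $\max_k\varphi(k/n)\,\mathfrak A_k$\\
Entropy $\beta^{-p}$ & CVaR & $(n\tau)^{-1/\max\{2,p\}}+(\eps n\tau)^{-1/\max\{1,p\}}$\\
Entropy $\beta^{-p}$ & $\varphi(t)\asymp t^{1/a}$, $a\ge1$ & $n^{-1/\max\{2,p,a\}}+(\eps n)^{-1/\max\{p,a\}}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Scope.}
The learner is improper, and no running-time bound is claimed. The loss depends on the predictor through one real prediction, so general stochastic convex optimization is not covered. For finite classes, the theorem of \cite{Man26} is proper and loses no logarithms.

\subsection{Related work}

\paragraph{CVaR and coherent risk.}
The decomposition and the tail embedding are due to \cite{Man26}, and the lower bounds below build on that embedding. Nonprivate estimation and learning bounds for risk measures appear in \cite{BT20,LPS20,LCDS20}.

\paragraph{Private classification.}
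Pure private learning of binary classes is characterized in \cite{BNS19}; see \cite{MY26} for recent bounds under approximate DP. Private relabeling was introduced by Beimel, Nissim and Stemmer \cite{BNS15} and extended to improper learners in \cite{ABMS20}. The closest earlier result is the realizable-to-agnostic transformation of Li, Wang and Ye \cite{LWY25}, which corresponds to binary classes and $\tau=1$ in \eqref{eq:decomp}. The idea of relabeling a subsample while scoring on the whole sample is theirs. The privacy proof in Section~\ref{sec:track} follows the pattern of these works.

\paragraph{Private regression.}
Jung, Kim and Tewari \cite{JKT20} and Golowich \cite{Gol21} relate private regression to the sequential fat-shattering dimension. The latter obtains excess absolute loss $O(\beta\operatorname{sfat}_\beta)$ from a sample of size exponential in $\operatorname{sfat}_\beta$. These results concern learnability and do not give matching rates.

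\paragraph{Boosting and chaining.}
Median boosting and its use for sample compression come from \cite{Keg03,HKS19}. Private boosting against fixed labels is studied in \cite{DRV10,BCS20}. Here the target is hidden and changes in every round. Chaining was used for private query release in \cite{BBNS19}.

\section{Preliminaries}

\subsection{Differential privacy}

Two datasets are neighbors if they differ in one record. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pp(\mathcal A(S)\in E)\le e^\eps\Pp(\mathcal A(S')\in E)+\delta$ for all neighbors $S,S'$ and all events $E$. Post-processing, basic adaptive composition, and the Laplace and exponential mechanisms are used as in \cite{DR14}. Write $\osc a=\sup a-\inf a$. Versions of the next lemma appear in \cite{BNSV15,KV18}.

\begin{lemma}[Resampling]\label{lem:resample}
Let $\mathcal A$ be $(\eps,\delta)$-DP on $k$ records, with $\eps\le1$. If $d_{\rm TV}(Q,Q')\le p$, then for every event $E$,
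\[
\Pp_{S\sim Q^k}(\mathcal A(S)\in E)\le e^{2\eps kp}\bigl(\Pp_{S\sim Q'^k}(\mathcal A(S)\in E)+kp\delta\bigr).
\]
\end{lemma}

\begin{proof}
Change the law of one coordinate at a time. Let $a(z)$ be the probability of $E$ given that this coordinate equals $z$. Privacy gives $\osc a\le(e^\eps-1)\inf a+\delta\le2\eps\E_{Q'}a+\delta$. Hence $\E_Qa\le(1+2\eps p)\E_{Q'}a+p\delta$. Iterate $k$ times.
\end{proof}

\subsection{CVaR and coherent risk}

For $X\in[0,1]$, CVaR has the representation
\begin{equation}\label{eq:layer}
\rho_\tau(X)=\int_0^1\min\{1,\Pp(X>s)/\tau\}\,ds.
\end{equation}
By \cite{Kus01,JST06}, the law-invariant coherent risks of bounded variables on an atomless space are exactly the functionals
\[
\rho(X)=\sup_{\mu\in\mathcal M}\int\rho_\tau(X)\,\mu(d\tau),
\]
where $\mathcal M$ is a nonempty set of probability measures on $(0,1]$. They include spectral risks and worst-case expectations over $f$-divergence balls. Fix such a $\rho$. Then $\varphi(t)=\sup_\mu\int\min\{1,t/\tau\}\,\mu(d\tau)$ is nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$. This formula also shows that, for $s,t\in(0,1]$ and $\mu\in\mathcal M$,
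\begin{equation}\label{eq:phi}
\varphi(st)\ge s\varphi(t),\qquad
\mu((0,t])\le\varphi(t),\qquad
\int_{\tau>t}\frac{\mu(d\tau)}\tau\le\frac{\varphi(t)}t .
\end{equation}

\subsection{Learning objective}

To set measurability aside, $\cX$ and $\cH\subseteq[0,1]^\cX$ are taken to be countable. Fix a point $x_0\in\cX$. A record is a pair $z=(x,\psi)$, where $x\in\cX$ and $\psi:[0,1]\to[0,1]$ is $1$-Lipschitz. A predictor $f:\cX\to[0,1]$ has loss $\ell(f;z)=\psi(f(x))$. Write $\rho_P(f)$ and $\rho_{\tau,P}(f)$ for the risks of this loss under $P$, and $\hrho_{\tau,S}(f)$ for its CVaR under the empirical law of $S$. Define
\[
\mathfrak R_{n,\rho}=\inf_{\mathcal A}\sup_P\E\Bigl[\rho_P(\mathcal A(S))-\inf_{h\in\cH}\rho_P(h)\Bigr],\qquad S\sim P^n,
\]
where $\mathcal A$ ranges over $(\eps,\delta)$-DP algorithms with values in $[0,1]^\cX$. The quantity $\mathfrak A_k$ is defined in the same way, with $k$ records, $\rho=\E$, and only the losses $\psi(v)=|v-y|$, $y\in[0,1]$.

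Points $x_1,\dots,x_d$ are \emph{$\beta$-shattered} if there are levels $\kappa_i$ such that every $s\in\{\pm1\}^d$ has some $h_s\in\cH$ with $s_i(h_s(x_i)-\kappa_i)\ge\beta$ for all $i$. The supremum of such $d$ is $\fat(\beta)$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
The privacy parameters satisfy $0<\eps\le1$ and $0\le\delta_0:=\delta/\eps\le2^{-13}$. Also $\fat(1/4)\ge1$.
\end{assumption}

The last condition fixes the scale of the class. It holds, for example, if $\cH$ contains the constants $0$ and $1$.

\begin{definition}[Weak learning with a margin]
A \emph{constraint} is a pair $(x,I)$ with $I\subseteq[0,1]$ a nonempty closed interval. A law $Q$ on constraints is \emph{realizable} if some $h\in\cH$ satisfies $h(x)\in I$ almost surely. Put $\theta=2^{-12}$. Let $D(\beta)$ be the least $k\ge1$ for which some $(1,\delta_0)$-DP algorithm, given $k$ independent draws from any realizable $Q$, returns $f$ with
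\[
\E\,Q\bigl(\dist(f(x),I)>\beta\bigr)\le\theta .
\]
Set $D(\beta)=\infty$ if there is no such $k$.
\end{definition}

For real $k>0$, define
\begin{gather*}
\Stat(k)=\sup_{0<\beta\le1}\beta\min\bigl\{1,\sqrt{\fat(\beta)/k}\bigr\},\qquad
\Priv(k)=\sup_{0<\beta\le1}\beta\min\{1,D(\beta)/k\},\\
r(k)=\Stat(k)+\Priv(\eps k),\qquad
\sR_n=\sup_{0<\tau\le1}\varphi(\tau)\,r(n\tau).
\end{gather*}
The function $r$ is nonincreasing and is constant on $(0,1]$. Moreover, for $a\ge1$,
\begin{equation}\label{eq:r}
r(k/a)\le a\,r(k),\qquad
\Stat(k)\ge\tfrac14\min\{1,k^{-1/2}\},\qquad
\Priv(k)\ge\min\{1,1/k\}.
\end{equation}

A \emph{$\gamma$-cover} of a class on a set of points is a subclass that approximates every member within $\gamma$ at each of those points.

\begin{lemma}[Covers]\label{lem:cover}
For $\gamma\in(0,1]$, the class $\cH$ has a $\gamma$-cover on any $k$ points of log-cardinality at most $C\fat(\gamma/8)\log^2(2k/\gamma)$. Moreover, $\fat(2\beta)\le2D(\beta)$ for all $\beta$.
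\end{lemma}

\begin{proof}
The first claim is the bound of \cite{ABCH97}; see \cite[Theorem~12.8]{AB99}, applied at radius $\gamma/2$. For the second, take $d$ points that are $2\beta$-shattered. At each point choose $[\kappa_i+2\beta,1]$ or $[0,\kappa_i-2\beta]$ by a fair coin, and let $Q$ be uniform on these constraints. No value is within $\beta$ of both intervals. A learner with $k$ records therefore has average error at least $(1-k/d)/2$, which exceeds $\theta$ if $d>2k$.
\end{proof}

\begin{lemma}[Bernoulli counts]\label{lem:counts}
If $N$ is a sum of independent Bernoulli variables, then $\E e^{N-2\E N}\le1$ and $\E e^{\E N/2-N}\le1$. Consequently, for any $M$ such sums there is a random $\Xi\ge0$, with $\E\Xi\le\log(2M+1)$, such that every one of them satisfies
\[
\tfrac12\E N-\Xi\le N\le2\E N+\Xi .
\]
\end{lemma}

\begin{proof}
Use $\E e^{sN}\le\exp((e^s-1)\E N)$ at $s=\pm1$. The smallest admissible $\Xi$ then has $\E e^\Xi\le2M+1$, and Jensen's inequality applies.
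\end{proof}

\section{Sensitivity and risk estimation inside a window}\label{sec:window}

A \emph{window} $W$ of width $w$ assigns to each $x$ a closed interval $W(x)\subseteq[0,1]$ of length $w$. Let $\Pi_W$ denote pointwise clipping to these intervals, and put $\cG_W=\{\Pi_Wh:h\in\cH\}$. Clipping is $1$-Lipschitz, so the covering bound of Lemma~\ref{lem:cover} also holds for $\cG_W$. In this section and the next, $W$ is fixed, $\cG=\cG_W$, and samples have size $m\le n$.

\subsection{Sensitivity of CVaR increments}

\begin{lemma}[Local sensitivity]\label{lem:sens}
For $g,g_0\in\cG$, changing one record of $S$ changes $\hrho_{\tau,S}(g)-\hrho_{\tau,S}(g_0)$ by at most $2w/(m\tau)$.
\end{lemma}

\begin{proof}
Let $T_k$ be the sum of the $k$ largest losses. Then $m\tau\hrho_{\tau,S}$ is the linear interpolation of $k\mapsto T_k$ at $m\tau$, and $T_0=0$. It therefore suffices to treat integers $k\ge1$. Let $v$ be the loss of the record being changed. Let $u_1\ge\dots\ge u_{m-1}$ be the other losses, and put $u_m=0$. Then
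\[
T_k=u_1+\dots+u_{k-1}+\max\{v,u_k\}.
\]
Replacing $v$ by $v'$ changes $T_k$ by $\max\{v',u_k\}-\max\{v,u_k\}$. Passing from $g_0$ to $g$ moves every loss by at most $w$. It thus moves each of the two maxima by at most $w$.
\end{proof}

\subsection{A stable surrogate for the risk}

The following nonprivate bound is proved in Appendix~\ref{app:uc}.

\begin{lemma}[Uniform convergence at all tail masses]\label{lem:uc}
For every $P$ and $S\sim P^m$,
\[
\E\sup_{0<\tau\le1}\ \sup_{g\in\cG}\frac{|\hrho_{\tau,S}(g)-\rho_{\tau,P}(g)|}{\Stat(m\tau)}\le CL^3 .
\]
\end{lemma}

The supremum over $\mathcal M$ does not commute with taking increments. To use Lemma~\ref{lem:sens}, the CVaR profile of one reference predictor is released first.

\begin{proposition}[Stable surrogate]\label{prop:score}
Let $\tau_0\in(0,1)$, and let $S^0,S$ be two samples of size $m$. There are an $\eps$-DP statistic $b$ of $S^0$ and a bounded score $G_{b,S}:\cG\to\mathbb R$ with the following properties.
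\begin{enumerate}
\item[(i)] For all $b$ and $g$, changing one record of $S$ changes $G_{b,S}(g)$ by at most $2w\varphi(\tau_0)/(m\tau_0)$.
\item[(ii)] If $S^0,S\sim P^m$, then $\E\sup_{g\in\cG}|G_{b,S}(g)-\rho_P(g)|\le w\varphi(\tau_0)+CL^4\sR_m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $g_0\in\cG$ and round its losses on $S^0$ to $2^L$ grid values, with error at most $2^{-L}$. As in the tree mechanism \cite{DNPR10}, add Laplace noise of scale $2(L+1)/\eps$ to the count of each dyadic interval of the grid. This is $\eps$-DP. The largest absolute noise has expectation at most $CL^2/\eps$, and each tail count is a sum of at most $L+1$ dyadic counts. Hence the survival function of the rounded losses is estimated with a uniform error $\zeta$ satisfying $\E\zeta\le CL^3/(\eps m)$.

Substitute the positive part of this estimate into \eqref{eq:layer} to define $b_\tau$. By \eqref{eq:r},
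\begin{equation}\label{eq:base}
|b_\tau-\hrho_{\tau,S^0}(g_0)|\le1/n+\min\{1,\zeta/\tau\}\le(4+\eps m\zeta)\,r(m\tau).
\end{equation}
Now set
\[
G_{b,S}(g)=\sup_{\mu\in\mathcal M}\Bigl\{\int b_\tau\,\mu(d\tau)+\int_{\tau>\tau_0}\bigl(\hrho_{\tau,S}(g)-\hrho_{\tau,S}(g_0)\bigr)\mu(d\tau)\Bigr\}.
\]
Property (i) follows from Lemma~\ref{lem:sens} and the last inequality in \eqref{eq:phi}.

For (ii), first replace $b_\tau$ and the empirical CVaRs by their population values. The result is within $w\varphi(\tau_0)$ of $\rho_P(g)$, because $|\rho_{\tau,P}(g)-\rho_{\tau,P}(g_0)|\le w$ and $\mu((0,\tau_0])\le\varphi(\tau_0)$. By \eqref{eq:base} and Lemma~\ref{lem:uc}, the replacement costs at most $CL^3\sup_\mu\int r(m\tau)\,\mu(d\tau)$ in expectation, uniformly in $g$. Splitting $(2^{-L},1]$ dyadically and using that $r$ is constant on $(0,1]$ gives
\[
\int r(m\tau)\,\mu(d\tau)\le\sum_{j=0}^L2\varphi(2^{-j})\,r(m2^{-j})\le4L\sR_m .\qedhere
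\]
\end{proof}

\section{Private tracking of a hidden minimizer}\label{sec:track}

The next theorem is the main step. It makes no reference to risk measures.

\begin{theorem}[Private tracking]\label{thm:track}
Suppose that $w\ge4^{-L}$ and $D:=D(w/(512L))<\infty$. Put $K=C_0L^6D/\eps$ for a sufficiently large universal constant $C_0$. Let $F_S:\cG\to\mathbb R$ be a bounded score such that $\osc(F_S-F_{S'})\le1$ for all neighbors $S,S'$.

Then there are an $(\eps,\delta)$-DP algorithm releasing a predictor $\widehat f$, and an unreleased $\widehat g\in\cG$ determined by its run, such that for every $P$ and $S\sim P^m$,
\[
\E\Bigl[F_S(\widehat g)-\inf_\cG F_S\Bigr]\le K,
\qquad
\E\,P\bigl(|\widehat f(x)-\widehat g(x)|>3w/8\bigr)\le\frac Km .
\]
\end{theorem}

\subsection{The algorithm}

Let $\mathcal B$ be a weak learner with margin $w/(512L)$ that uses $D$ records. Divide each $W(x)$ into $32$ closed cells of equal length. Put
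\[
\lambda=\frac{\eps}{18L^2},\qquad q=\frac{\lambda}{80L},\qquad\gamma=\frac w{32L},\qquad
\chi(u)=\min\{1,(8u/w-1)_+\}.
\]
The algorithm releases predictors $f_0,\dots,f_{L-1}$ in turn. They define a weight for every point $x$ and every candidate value $v$:
\[
\omega_0(x,v)=\frac1m,\qquad
\omega_{t+1}(x,v)=\min\bigl\{1,\ 2^{\,4\chi(|f_t(x)-v|)-1}\,\omega_t(x,v)\bigr\}.
\]
For $g\in\cG$, write $\omega_{t,i}(g)=\omega_t(x_i,g(x_i))$ and
\[
\Omega_t(g)=\sum_{i=1}^m\omega_{t,i}(g),\qquad
\Phi_t(g)=F_S(g)+\sum_{s<t}\Omega_s(g)+4\Omega_t(g).
\]
Round $t\in\{0,\dots,L-1\}$ uses fresh randomness and has three steps.
\begin{enumerate}
\item Draw independent uniform variables $U_1,\dots,U_m$ on $[0,1]$. Each $g\in\cG$ has a \emph{transcript} $Y(g)\in\{\bot,1,\dots,32\}^m$. If $U_i>q\omega_{t,i}(g)$, then $Y_i(g)=\bot$. Otherwise $Y_i(g)$ is the index of the first cell of $W(x_i)$ containing $g(x_i)$.

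\item Among the transcripts that occur, draw $Y$ with probability
\[
\pi(Y)\propto e^{-\lambda\sigma(Y)},\qquad\sigma(Y)=\inf\{\Phi_t(g):Y(g)=Y\}.
\]

\item For every $i$ with $Y_i\ne\bot$, list the constraint $(x_i,I_i)$, where $I_i$ consists of the values in $[0,1]$ that are clipped into cell $Y_i$. Append $D$ copies of $(x_0,[0,1])$. Run $\mathcal B$ on $D$ independent uniform draws from the list. Clip its output to $W$ and release the result as $f_t$.
\end{enumerate}
The final output $\widehat f$ is the pointwise lower median of $f_0,\dots,f_{L-1}$.

Two properties of the weights will be used. First, $\log_2\omega_t(x,\cdot)$ is $(32t/w)$-Lipschitz by induction, so
\begin{equation}\label{eq:loglip}
|v-v'|\le\gamma\quad\Longrightarrow\quad\omega_t(x,v)\le2\omega_t(x,v').
\end{equation}
Second,
\begin{equation}\label{eq:median}
|\widehat f(x)-v|>w/4\quad\Longrightarrow\quad\sum_{t=0}^L\omega_t(x,v)\ge1 .
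\end{equation}
Indeed, in this case at least $L/2$ rounds have $\chi=1$. If no weight equaled $1$, the cap would never act, and $\omega_L(x,v)\ge2^{2L-L}/m\ge1$, a contradiction.

\subsection{Privacy}

\begin{lemma}\label{lem:priv}
Given $f_0,\dots,f_{t-1}$, round $t$ is $(\eps/L,\delta/L)$-DP.
\end{lemma}

\begin{proof}
Let $S,S'$ differ in record $i$, and condition on all $U_j$ with $j\ne i$. The partial transcript $Y_{-i}(g)$ depends neither on record $i$ nor on $U_i$.

Suppose first that $U_i>q$. Then $Y_i(g)=\bot$ for every $g$. Let $\nu_S$ be the law of $f_t$ in this case. The two datasets give the same transcripts and the same lists. The difference between their potentials $\Phi_t$ has oscillation at most $1+2(t+4)\le9L$, and so does the difference between their scores $\sigma$. Thus
\[
\nu_S(E)\le e^{9L\lambda}\nu_{S'}(E)=e^{\eps/(2L)}\nu_{S'}(E).
\]

Now fix a value $U_i\le q$ and the dataset $S$. Each transcript of the first case splits into at most $33$ transcripts. The largest of their unnormalized weights equals the weight before the split. Hence the normalizing constant does not decrease, and each value of $Y_{-i}$ is at most $33$ times as likely as before.

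Given $Y$, the list has at most one more entry than the list built from $Y_{-i}$. The two uniform laws are within total variation $1/D$. Lemma~\ref{lem:resample}, applied to $\mathcal B$, bounds the probability of $f_t\in E$ by $33e^2\nu_S(E)+e^2\delta_0$.

Averaging over $U_i$ yields
\[
\Pp_S(f_t\in E)\le(1+244q)\nu_S(E)+8q\delta_0,\qquad
\Pp_{S'}(f_t\in E)\ge(1-q)\nu_{S'}(E).
\]
The round is therefore $(\eps/(2L)+246q,\,8q\delta_0)$-DP. Since $q=\eps/(1440L^3)$, the claim follows.
\end{proof}

\subsection{Utility}

Let $V_t=\inf_\cG\Phi_t$.

\begin{lemma}\label{lem:drift}
Conditionally on $S$ and $f_0,\dots,f_{t-1}$, one has $\E V_{t+1}\le V_t+CL^5D/\eps$.
\end{lemma}

\begin{proof}
Let $|Y|$ be the number of entries of $Y$ other than $\bot$. For the analysis only, choose $g\in\cG$ with $Y(g)=Y$ and $\Phi_t(g)\le\sigma(Y)+1$.

\emph{Step 1: uniform control of the sampling.}
Fix a smallest $\gamma$-cover of $\cG$ on $x_1,\dots,x_m$. The list can contain only $32m+1$ possible constraints. Once the coins of $\mathcal B$ are fixed, $f_t$ thus lies in a family of at most $(32m+1)^D$ functions that does not depend on $U$. For $\bar g$ in the cover and $f$ in this family, define
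\begin{align*}
N_{\bar g}&=\#\{i:U_i\le2q\omega_{t,i}(\bar g)\},\\
N_{\bar g,f}&=\#\{i:U_i\le\tfrac q2\omega_{t,i}(\bar g),\ |f(x_i)-\bar g(x_i)|>3w/32\}.
\end{align*}
Apply Lemma~\ref{lem:counts} to all these counts, conditionally on the coins of $\mathcal B$. Lemma~\ref{lem:cover} gives $\fat(\gamma/8)\le2D$, and $\log(2m/\gamma)\le CL$. Hence $\E\Xi\le CL^2D$.

From now on, $\bar g$ is the cover element that approximates $g$. By \eqref{eq:loglip},
\begin{equation}\label{eq:sparse}
|Y|\le N_{\bar g}\le4q\Omega_t(\bar g)+\Xi\le8q\Omega_t(g)+\Xi .
\end{equation}

\emph{Step 2: the cost of selecting the transcript.}
Since $\min_Y\sigma(Y)=V_t$, one has $\lambda(\sigma(Y)-V_t)\le\log(1/\pi(Y))$. Also,
\[
\sum_Y(64m)^{-|Y|}\le\Bigl(1+\frac{32}{64m}\Bigr)^m\le e,\qquad\log(64m)\le5L .
\]
Gibbs' inequality therefore bounds the entropy of $\pi$ by $1+5L\,\E_\pi|Y|$. Using \eqref{eq:sparse} and $40Lq/\lambda=1/2$ gives
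\begin{equation}\label{eq:select}
\E\Phi_t(g)\le V_t+\tfrac12\E\Omega_t(g)+CL^5D/\eps .
\end{equation}

\emph{Step 3: the gain from the weak learner.}
Put
\[
\mathrm{Err}=\sum_i\omega_{t,i}(g)\,\1\{|f_t(x_i)-g(x_i)|>w/8\}.
\]
By \eqref{eq:loglip} and $\gamma\le w/32$, the count indexed by $(\bar g,f_t)$ has mean parameter at least $(q/4)\mathrm{Err}$. Hence $(q/8)\mathrm{Err}\le N_{\bar g,f_t}+\Xi$.

Every index counted by $N_{\bar g,f_t}$ has $Y_i\ne\bot$ and $|f_t(x_i)-g(x_i)|>w/16$. For such an index, $f_t(x_i)$ is more than $w/32$ from cell $Y_i$. Since clipping is $1$-Lipschitz, the unclipped output of $\mathcal B$ is more than $w/32$ from $I_i$.

The list is satisfied by any $h\in\cH$ with $\Pi_Wh=g$, and the randomness in the third step of the round is independent of $(U,Y)$. The guarantee of $\mathcal B$ thus gives $\E N_{\bar g,f_t}\le\theta(\E|Y|+D)$. With \eqref{eq:sparse} and $\theta=2^{-12}$,
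\begin{equation}\label{eq:err}
\E\,\mathrm{Err}\le\tfrac1{64}\E\Omega_t(g)+CL^5D/\eps .
\end{equation}

\emph{Step 4: cancellation.}
The update rule gives $\Omega_{t+1}(g)\le\frac12\Omega_t(g)+8\,\mathrm{Err}$. Therefore
\[
V_{t+1}\le\Phi_t(g)-3\Omega_t(g)+4\Omega_{t+1}(g)\le\Phi_t(g)-\Omega_t(g)+32\,\mathrm{Err}.
\]
Take expectations and insert \eqref{eq:select} and \eqref{eq:err}. The terms in $\E\Omega_t(g)$ cancel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
A round depends on earlier rounds only through the released predictors. Privacy thus follows from Lemma~\ref{lem:priv} and composition.

Choose $\widehat g$ with $\Phi_L(\widehat g)\le V_L+1$. Since $V_0=\inf F_S+4$, Lemma~\ref{lem:drift} and \eqref{eq:median} give
\begin{equation}\label{eq:emp}
\E\Bigl[F_S(\widehat g)-\inf F_S\Bigr]+\E\,\#\{i:|\widehat f(x_i)-\widehat g(x_i)|>w/4\}\le CL^6D/\eps .
\end{equation}
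Both terms are nonnegative, which proves the first bound.

For the second, draw an independent ghost sample $z_1',\dots,z_m'$. Condition on the unordered pairs $\{z_i,z_i'\}$ and on the coins of $\mathcal B$ in all rounds. These determine a family of at most $(64m+1)^{DL}$ functions that contains $\widehat f$. They also determine a smallest $(w/16)$-cover of $\cG$ on the $2m$ points.

For $f$ in the family and $\bar g$ in the cover, let $N$ and $N'$ count the real and ghost points at which $|f-\bar g|>5w/16$. Under the random assignment within pairs, these are sums of independent Bernoulli variables with the same mean. Lemma~\ref{lem:counts} gives $N'\le4N+5\Xi$ for all $(f,\bar g)$, with $\E\Xi\le CL^2D$.

Apply this to $\widehat f$ and the approximant of $\widehat g$. Then $N$ is at most the count in \eqref{eq:emp}, and $N'$ is at least the number of ghost points with $|\widehat f-\widehat g|>3w/8$. The ghost sample is independent of $(\widehat f,\widehat g)$, so that number has expectation $m\,\E P(|\widehat f-\widehat g|>3w/8)$.
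\end{proof}

\section{Private tail-risk learning by window refinement}\label{sec:upper}

Each use of Theorem~\ref{thm:track} narrows the window by a constant factor. Narrower windows need weak learners with finer margins, but their scores have proportionally smaller sensitivity. This balance produces the products $\beta D(\beta)$ in the rate.

\begin{theorem}[Upper bound for every class]\label{thm:upper}
For every law-invariant coherent risk, $\mathfrak R_{n,\rho}\le CL^9\,\sR_n$.
\end{theorem}

\begin{proof}
If $n<6L$, then $n$ is bounded and the claim follows from $\sR_n\ge1/(4\sqrt n)$. Otherwise form $6L$ disjoint blocks of size $m=\lfloor n/(6L)\rfloor$. By \eqref{eq:r}, $\sR_m\le12L\,\sR_n$.

Start from the window $[0,1]$ and perform $3L$ refinements. Each uses two fresh blocks and replaces the current window $W$, of width $w\ge4^{-L}$, by a subwindow $W'$ of width $3w/4$. Put $\mathrm{OPT}(W)=\inf_{g\in\cG_W}\rho_P(g)$. Let $K$ be as in Theorem~\ref{thm:track}, allowing $K=\infty$, and put $\tau_0=\min\{1,K/m\}$. Conditionally on the earlier refinements, the new window will satisfy
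\begin{equation}\label{eq:level}
\E\,\mathrm{OPT}(W')\le\mathrm{OPT}(W)+8w\varphi(\tau_0)+CL^4\sR_m .
\end{equation}

If $\tau_0=1$, any fixed subwindow satisfies \eqref{eq:level}. Otherwise apply Proposition~\ref{prop:score} to the two blocks. By property (i), the score
\[
F_S=\frac{K}{4w\varphi(\tau_0)}\,G_{b,S}
\]
meets the hypothesis of Theorem~\ref{thm:track}. Run that theorem on the second block. Its first conclusion and property (ii) give
\[
\E\rho_P(\widehat g)\le\mathrm{OPT}(W)+6w\varphi(\tau_0)+CL^4\sR_m .
\]

Let $W'(x)$ be the leftmost subinterval of $W(x)$ of length $3w/4$ that contains all points of $W(x)$ within $3w/8$ of $\widehat f(x)$. The windows are nested, so $\Pi_{W'}\widehat g\in\cG_{W'}$. This function differs from $\widehat g$ by at most $w$, and only on a set whose probability $p$ has $\E p\le\tau_0$. Coherence and \eqref{eq:phi} give
\[
\rho_P(\Pi_{W'}\widehat g)-\rho_P(\widehat g)\le w\varphi(p)\le w\varphi(\tau_0)(1+p/\tau_0).
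\]
Taking expectations proves \eqref{eq:level}.

To bound $w\varphi(\tau_0)$, let $\beta=w/(512L)$ and $\tau_1=\min\{1,D(\beta)/(\eps m)\}$. Then $\Priv(\eps m\tau_1)\ge\beta$, so $\beta\varphi(\tau_1)\le\sR_m$. Since $\tau_0\le C_0L^6\tau_1$, \eqref{eq:phi} gives $w\varphi(\tau_0)\le CL^7\sR_m$. Each refinement therefore costs at most $CL^8\sR_n$.

The final window has width at most $1/n\le4\sR_n$. Its lower endpoint has risk within $1/n$ of its $\mathrm{OPT}$, and is returned as the predictor. Summing \eqref{eq:level} gives the risk bound. Each record enters one $(\eps,\delta)$-DP call, and affects later steps only through the output of that call. The learner is thus $(\eps,\delta)$-DP.
\end{proof}

\section{Tail embedding and minimax lower bounds}\label{sec:lower}

As in \cite{Man26}, a record is informative with probability $p$ and is otherwise the null record $(x_0,0)$. For a general coherent risk, $p$ must be adapted to $\varphi$.

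\subsection{The privacy term}

\begin{proposition}\label{prop:lowpriv}
For all $\tau\in(0,1]$ and integers $k\ge1$,
\[
\mathfrak R_{n,\rho}\ge c\,\varphi(\tau)\Priv(\eps n\tau),\qquad\mathfrak A_k\ge c\,\Priv(\eps k).
\]
\end{proposition}

\begin{proof}
Let $\mathcal A$ be a private learner with worst-case excess risk $\alpha$. Fix $\beta$ and an integer $1\le j<D(\beta)$, and put $p=\min\{\tau,j/(4\eps n)\}$. Given $j$ constraints, form a distribution on records as follows. With probability $p$, pick one of the constraints $(x,I)$ uniformly and output $(x,\dist(\cdot,I))$. Otherwise output the null record. Run $\mathcal A$ on $n$ independent draws.

Changing one constraint moves this distribution by at most $p/j$ in total variation. By Lemma~\ref{lem:resample}, the procedure is $(1,\delta_0)$-DP in the constraints.

Suppose the constraints are drawn from a realizable $Q$, so that the optimal risk is zero. If the output misses a fraction $v$ of them by more than $\beta$, its risk is at least $\beta\varphi(pv)\ge\beta\varphi(p)v$. Hence $\E v\le\alpha/(\beta\varphi(p))$. Exchanging a random input constraint with a fresh one, and using privacy, bounds the expected error under $Q$ by $e\,\E v+\delta_0$.

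Since $j<D(\beta)$, this error exceeds $\theta\ge2\delta_0$ for some $Q$. Therefore
\[
\alpha\ge c\beta\varphi(p)\ge c\,\varphi(\tau)\,\beta\min\{1,j/(\eps n\tau)\}.
\]
If $D(\beta)\ge2$, take $j=D(\beta)-1$, or let $j\to\infty$ when $D(\beta)=\infty$.

It remains to treat scales with $D(\beta)=1$. Their terms in $\Priv$ are at most $8$ times the term at scale $1/8$, so it suffices to show $D(1/8)\ge2$. Assumption~\ref{ass} gives two singleton constraints at the same point, each realizable, at distance at least $1/2$. A one-record learner for both would force $1-\theta\le e\theta+\delta_0$, which is false.

For $\mathfrak A_k$, repeat the argument with $n=k$, $\tau=1$ and $\varphi(p)=p$. Replace $\dist(\cdot,I)$ by $|\cdot-y|$ with $y$ a uniformly chosen endpoint of $I$. Replace the null loss by $|\cdot-y|$ with $y$ uniform on $\{0,1\}$. The expected losses change only by constants, so excess risks are unchanged.
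\end{proof}

\subsection{The statistical term}

The following form of Assouad's argument is used twice. Let $s$ be uniform on $\{\pm1\}^d$. Each of $n$ observations is null with probability $1-p$. Otherwise it is a pair $(i,y)$, with $i$ uniform and $y\in\{\pm1\}$ equal to $s_i$ with probability $(1+\xi)/2$. If $v$ is the fraction of signs that an estimator gets wrong, then
\begin{equation}\label{eq:assouad}
np\xi^2\le d/8\quad\Longrightarrow\quad\E v\ge1/4 .
\end{equation}
Indeed, flipping one sign leaves the sample laws with Hellinger affinity at least $(1-p\xi^2/d)^n\ge7/8$. Their total variation distance is then below $1/2$.

\begin{proposition}\label{prop:lowstat}
For all $\tau\in(0,1]$ and integers $k\ge1$,
\[
\mathfrak R_{n,\rho}\ge c\,\varphi(\tau)\Stat(n\tau),\qquad\mathfrak A_k\ge c\,\Stat(k)/\log(2k).
\]
\end{proposition}

\begin{proof}
Take $d\ge1$ points that are $\beta$-shattered. Encode $(i,y)$ as the record at $x_i$ with loss
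\[
\psi(u)=\min\{\beta,(\beta-y(u-\kappa_i))_+\}.
\]
Put $p_0=p(1-\xi)/2$. The hypothesis $h_s$ has risk $\beta\varphi(p_0)$. If the signs of $f(x_i)-\kappa_i$ disagree with $s$ on a fraction $v$ of the points, then $f$ has risk at least $\beta\varphi(p_0+p\xi v)$. Under \eqref{eq:assouad}, $v\ge1/8$ with probability at least $1/8$. Hence
\begin{equation}\label{eq:gap}
\mathfrak R_{n,\rho}\ge\tfrac\beta8\bigl[\varphi(p_0+p\xi/8)-\varphi(p_0)\bigr].
\end{equation}

Let $M=\lceil\sqrt{128n\tau/d}\rceil$ and $a=\tau/(8M^2)$. By telescoping, some $j\in\{0,\dots,M-1\}$ satisfies
\[
\varphi((j+1)^2a)-\varphi(j^2a)\ge\varphi(\tau/8)/M\ge\varphi(\tau)/(8M).
\]
Choose $p=(2j^2+16j+8)a\le\tau$ and $\xi=8(2j+1)a/p\le1$. Then $p_0=j^2a$ and $p_0+p\xi/8=(j+1)^2a$. Also $np\xi^2\le128na\le d/8$. Thus \eqref{eq:gap} gives $\mathfrak R_{n,\rho}\ge\beta\varphi(\tau)/(64M)$. Taking the supremum over $\beta$ and $d\le\fat(\beta)$ proves the first claim.

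For $\mathfrak A_k$, scales below $1/(4\sqrt k)$ are dominated by the scale $1/4$. Fix $\beta\ge1/(4\sqrt k)$ with $d=\min\{\fat(\beta),k\}\ge1$. Apply Lemma~\ref{lem:twolevel} with $N=200k$. It gives $d'\ge cd/\log^2(2k)$ points and labels $a_i^\pm$, with $a_i^+-a_i^-\ge\beta$, such that $\cH$ fits every choice of labels within $1/N$.

Use \eqref{eq:assouad} on these points with $k$ observations, $p=1$ and $\xi=\sqrt{d'/(8k)}$. Encode $(i,y)$ by the label $a_i^y$. At $x_i$ the best prediction is $a_i^{s_i}$, and a prediction on the wrong side of the midpoint costs at least $\xi\beta/2$ more. Since $\xi\beta\ge1/(12k)$,
\[
\mathfrak A_k\ge\frac{\xi\beta}8-\frac1N\ge\frac{\xi\beta}{16}\ge\frac{c\beta\sqrt{d/k}}{\log(2k)} .\qedhere
\]
\end{proof}

\subsection{The complete rate and its consequences}

\begin{theorem}[Complete minimax rate]\label{thm:main}
Under Assumption~\ref{ass}, every class $\cH$ and every law-invariant coherent risk $\rho$ satisfy
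\[
c\,\sR_n\le\mathfrak R_{n,\rho}\le C\log^9(2n)\,\sR_n,\qquad
\sR_n=\sup_{0<\tau\le1}\varphi(\tau)\bigl[\Stat(n\tau)+\Priv(\eps n\tau)\bigr].
\]
For $\rho=\rho_\tau$, one has $\sR_n=\Stat(n\tau)+\Priv(\eps n\tau)$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{thm:upper} with Propositions~\ref{prop:lowpriv} and~\ref{prop:lowstat}. For CVaR, $\varphi(t)=\min\{1,t/\tau\}$. By \eqref{eq:r} and the monotonicity of $r$, the product $\varphi(t)r(nt)$ is largest at $t=\tau$.
\end{proof}

\begin{corollary}[Completeness of the tail embedding]
Both equivalences in \eqref{eq:main} hold.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} with $\rho=\E$ gives $\mathfrak A_k\le C\log^9(2k)\,r(k)$; the case $k=1$ is trivial. The two propositions give $\mathfrak A_k\ge c\,r(k)/\log(2k)$. Finally, $r(\lceil u\rceil)\le r(u)\le2r(\lceil u\rceil)$ for all $u>0$, and $\varphi$ is nondecreasing. Substitute these facts into Theorem~\ref{thm:main}.
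\end{proof}

\begin{corollary}[Nonparametric rates]\label{cor:holder}
Let $N_\infty(\beta)$ be the covering number of $\cH$ in the uniform norm on $\cX$. Suppose that $\fat(\beta)$ and $\log N_\infty(\beta)$ are both of order $\beta^{-p}$ as $\beta\to0$. Then, for $\eps n\tau\ge1$,
\[
\mathfrak R_{n,\rho_\tau}=\widetilde\Theta\bigl((n\tau)^{-1/\max\{2,p\}}+(\eps n\tau)^{-1/\max\{1,p\}}\bigr).
\]
If $\varphi(t)$ is of order $t^{1/a}$ with $a\ge1$, then, for $\eps n\ge1$,
\[
\mathfrak R_{n,\rho}=\widetilde\Theta\bigl(n^{-1/\max\{2,p,a\}}+(\eps n)^{-1/\max\{p,a\}}\bigr).
\]
The implicit constants depend on those in the hypotheses.
\end{corollary}

\begin{proof}
Run the exponential mechanism over a uniform $\beta$-cover, scoring each element by the number of constraints it misses by more than $\beta$. Some element misses none. The finite-class bound of \cite{KLNRS11} then gives $D(\beta)\le C\log(2N_\infty(\beta))$. With Lemma~\ref{lem:cover}, $D(\beta)$ is of order $\beta^{-p}$. Evaluate the suprema in Theorem~\ref{thm:main}.
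\end{proof}

H\"older balls of smoothness $s$ in dimension $d$ have $p=d/s$, and a $\chi^2$-ball of fixed radius has $a=2$. By comparison, applying the finite-class theorem of \cite{Man26} to a single cover gives the privacy term $(\eps n\tau)^{-1/(p+1)}$, which is polynomially larger for every $p>0$.

\section{Discussion}

Theorem~\ref{thm:main} separates the three ingredients of the problem. The risk measure enters only through $\varphi$. Statistical noise enters only through $\fat$. Privacy enters only through $D$, which is defined by a noiseless problem with no tail. The quantity $D$ is a sample complexity rather than a combinatorial dimension, and Proposition~\ref{prop:lowpriv} shows that it is the one the rate depends on. Any bound on $D$ for a given class therefore transfers to all law-invariant coherent risks at once.

For these risks, the theorem also refines the suggestion in \cite{Man26} that a bound $\kappa$ on the dual densities should play the role of $1/\tau$. Such a bound implies $\varphi(t)\le\min\{1,\kappa t\}$. The risk is then no harder than CVaR at tail mass $1/\kappa$, up to logarithms. It can be much easier, since the rate depends on the whole function $\varphi$.

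Three questions remain. The exponent $9$ has not been optimized, and it is not known whether any logarithm is needed in \eqref{eq:main}. Clipping and medians take the predictor outside $\cH$, so proper learning needs a different argument. Finally, the proof does not give sharp dimension dependence for vector-valued predictions.

\section{Conclusion}

For real-valued prediction with Lipschitz losses, locating the tail privately costs at most logarithmic factors. CVaR learning on $n$ records is as hard as ordinary regression on $n\tau$ records, for every class and under both pure and approximate DP. Every other law-invariant coherent risk has the rate of its hardest embedded tail.

\appendix

\section{Uniform convergence at all tail masses}\label{app:uc}

\begin{proof}[Proof of Lemma~\ref{lem:uc}]
As in \cite{LCDS20}, the bias satisfies
\[
0\le\rho_{\tau,P}(g)-\E\hrho_{\tau,S}(g)\le\min\{1,(m\tau)^{-1/2}\}\le4\Stat(m\tau).
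\]
To check this, use \eqref{eq:layer} and let $\widehat p$ be the empirical frequency of an event of probability $p$. The lower bound is Jensen's inequality. For $p\le\tau$, the upper bound follows from $\E|\widehat p-p|\le\sqrt{\tau/m}$. For $p>\tau$, it follows because $\E\min\{1,\widehat p/\tau\}$ is nondecreasing in $p$.

Let $S'$ be an independent copy of $S$. By Jensen's inequality and symmetry, it suffices to bound the expectation of
\[
Z=\sup_{\tau,g}\frac{(\hrho_{\tau,S}(g)-\hrho_{\tau,S'}(g))_+}{\Stat(m\tau)}\le4\sqrt n .
\]

Condition on the unordered pairs $\{z_i,z_i'\}$. Put $\gamma_j=2^{-j}$, and consider the levels $1\le j\le L$ at which $d_j=\fat(\gamma_j/8)$ is finite. Approximate $g\in\cG$ by $g_j$ from a smallest $\gamma_j$-cover on the $2m$ points. Approximate $\eta\in[0,1]$ by $\eta_j$ from a $\gamma_j$-grid. Define vectors on the $2m$ records by
\[
a_0=0,\qquad a_j=(\ell(g_j;\cdot)-\eta_j-2\gamma_j)_+ .
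\]
For every level, including $j=0$,
\begin{equation}\label{eq:sandwich}
(\ell(g;\cdot)-\eta-4\gamma_j)_+\le a_j\le(\ell(g;\cdot)-\eta)_+ .
\end{equation}
Thus the increment $v=a_j-a_{j-1}$ is bounded by $8\gamma_j$ and vanishes wherever $\ell(g;\cdot)\le\eta$. By Lemma~\ref{lem:cover}, there are at most $e^{u_j}$ increments at level $j$, where $u_j=CL^2d_j$.

Fix an increment $v$. Let $s$ be the size of its support, and let $s'$ be the number of support points that fall in $S'$. By Hoeffding's inequality and Lemma~\ref{lem:counts}, with probability at least $1-2e^{-2u_j}$,
\[
\sum_Sv-\sum_{S'}v\le16\gamma_j\sqrt{2su_j},\qquad s\le4s'+8u_j .
\]
For $C$ large, these bounds hold for all increments and levels with probability at least $1-1/n$. This event does not depend on $\tau$.

On this event, fix $g$ and $\tau$, and let $\eta$ be an optimal threshold for $\hrho_{\tau,S'}(g)$. At most $m\tau$ losses in $S'$ exceed $\eta$, so $s'\le m\tau$ for every increment of $(g,\eta)$. Use the threshold $\eta+4\gamma_J$ on $S$. By \eqref{eq:sandwich},
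\[
\hrho_{\tau,S}(g)-\hrho_{\tau,S'}(g)
\le4\gamma_J+\frac{\sum_Sa_J-\sum_{S'}a_J}{m\tau}
\le4\gamma_J+C\sum_{j=1}^J\gamma_j\Bigl(\sqrt{\frac{u_j}{m\tau}}+\frac{u_j}{m\tau}\Bigr).
\]
Let $J\le L$ be the largest level with $d_J\le m\tau$, or $J=0$ if there is none. Each summand is then at most $CL^2\Stat(m\tau)$. Also $\gamma_J\le16\Stat(m\tau)$, because either $J=L$ or $\fat(\gamma_J/16)>m\tau$. Hence $Z\le CL^3$ on the event. Its complement contributes at most $4/\sqrt n$ to $\E Z$.
\end{proof}

\section{Shattering with prescribed values}

The absolute loss penalizes a hypothesis that overshoots a label, so its lower bound needs the following refinement of fat shattering. The counting argument adapts that of \cite{ABCH97}.

\begin{lemma}\label{lem:twolevel}
Let $x_1,\dots,x_d$ be $\beta$-shattered, and let $N\ge1/\beta$ be an integer. There are a set $I\subseteq\{1,\dots,d\}$ with $|I|\ge cd/\log^2(2dN)$ and values $a_i^\pm\in[0,1]$ with $a_i^+-a_i^-\ge\beta$, such that every $s\in\{\pm1\}^I$ has some $h\in\cH$ with $|h(x_i)-a_i^{s_i}|\le1/N$ for all $i\in I$.
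\end{lemma}

\begin{proof}
Round the shattering hypotheses $h_s$ down to multiples of $1/N$. Consider triples $(I,a^-,a^+)$ with grid values and gaps at least $\beta$. Say that $A\subseteq\{\pm1\}^d$ \emph{realizes} a triple if the rounded hypotheses indexed by $A$ attain all $2^{|I|}$ choices of values on $I$. Let $T(A)$ count the realized triples, including the empty one. Put $B=2d(N+1)$.

The claim is that $T(A)\ge|A|^{1/\log_2B}$ for nonempty $A$. This is clear if $|A|=1$. If $|A|\ge2$, some coordinate $i$ takes each sign on at least $|A|/(2d)$ members. Otherwise more than half of $A$ would equal the coordinatewise majority vector.

Within each sign, keep the members with the most common rounded value at $x_i$. This gives sets $A^\pm$ of size at least $|A|/B$, whose values at $x_i$ differ by at least $2\beta-1/N\ge\beta$. A triple realized by $A^+$ or by $A^-$ omits $i$. A triple realized by both extends by $i$ to a further triple realized by $A$. Thus $T(A)\ge T(A^+)+T(A^-)$, and the claim follows by induction.

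The full cube therefore realizes at least $2^{d/\log_2B}$ triples. At most $(1+d(N+1)^2)^{d'}$ triples have $|I|\le d'$. Comparing the two counts proves the lemma.
\end{proof}

\end{document}
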